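\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\prop}{\mathop{\rm\bf prop}}
\newcommand{\rej}{\mathop{\rm\bf rej}}
\newcommand{\tent}{\mathop{\rm\bf tent}}
\newcommand{\pre}{\mathop{\rm\bf pre}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}
\title{Finalizing Tentative Matches beyond Resident-Minimal Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a hospitals/residents instance in which only a prefix of each true preference list is known. A tentative match of the deferred acceptance algorithm is {\em finalizable} if it survives however the lists are completed. Tamaki proved that FTM, the problem of deciding finalizability, is coNP-complete. For {\em resident-minimal} instances, in which no resident has an unused list entry, he characterized the negative instances and solved the stable marriage case in polynomial time.

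We first give a characterization that holds for all instances and leads to an integer program of polynomial size. We then solve FTM in time $(k!)^2N^{\ell+O(1)}$, where $N$ is the number of agents, $k$ the number of residents with unused entries, and $\ell$ the number of hospitals with quota at least 2. The known polynomial case is $k=\ell=0$. In particular, the stable marriage case is fixed-parameter tractable in $k$, whatever the lengths of the lists.

Both dependences are close to optimal under the Strong Exponential Time Hypothesis: time $(k!)^{1-\varepsilon}N^{O(1)}$ is impossible even for $\ell=0$, and time $O(N^{\ell-1-\varepsilon})$ is impossible for each fixed $\ell\ge4$, even for $k=1$. We also show that the stable marriage case stays coNP-complete when the hospitals' lists are complete, residents list at most two hospitals, and only one resident lacks a tentative match.
\end{abstract}

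\section{Introduction}
Participants in a large matching market can rarely rank the whole of the opposite side. Tamaki~\cite{tamaki} proposed to let them reveal their preference lists over several rounds. After each round, the resident-proposing deferred acceptance (DA) algorithm~\cite{gs} is run as far as the revealed prefixes allow. Matches that no later submission can overturn are announced, and the residents concerned leave the market. The final outcome is the resident-optimal stable matching for the true lists.

To carry out such a procedure, one has to recognize the matches that may be announced. The true lists are assumed to be strict and complete. Let $I$ be the instance formed by the revealed prefixes, and let $\tent(I)$ be the set of matches (resident-hospital pairs) that the DA algorithm proposes and does not reject on $I$. A {\em completion} of $I$ extends every list, on both sides, to a complete one.

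\begin{definition}[\cite{tamaki}]
A match in $\tent(I)$ is {\em finalizable in $I$} if it belongs to $\tent(J)$ for all completions $J$ of $I$.
\end{definition}

\noindent\textbf{FTM} (Finalizability of Tentative Matches)
\newline\textbf{Instance} An instance $I$ and a match $(r_0,h_0)\in\tent(I)$.
\newline\textbf{Question} Is this match finalizable in $I$?
\smallskip

The stable marriage case, in which all quotas are 1, is denoted by 1-FTM. Tamaki showed that 1-FTM is coNP-complete. His characterization of negative instances and his exact algorithm concern {\em resident-minimal} instances, where every resident has proposed to every hospital on its list. On these, he showed that 1-FTM is in P, while FTM with quotas at most 2 is coNP-complete. Resident-minimality is a fragile assumption: it fails as soon as one resident lists two hospitals and is held by the first.

Our first result removes this assumption (Theorem~\ref{thm:char}). In any instance, a tentative match fails to be finalizable if and only if there is a matching with two simple properties, which we call a {\em witness}. No order of proposals and rejections has to be specified.

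We then turn to algorithms. Call a resident {\em open} if its list contains a hospital to which it has not proposed, and call a hospital {\em large} if its quota is at least 2. Throughout, $n$ and $m$ are the numbers of residents and hospitals, $N=n+m$, $k$ is the number of open residents, and $\ell$ is the number of large hospitals. Our main result (Theorem~\ref{thm:main}) is that FTM can be solved in time
\[
(k!)^2\,(n+1)^{\ell}\,N^{O(1)} .
\]
For $k=\ell=0$ this is Tamaki's polynomial time result. Trying every final position of every open resident would cost a factor of about $m^k$. We avoid this by showing that some open resident can always be placed in one of at most $k$ positions, which are found by bipartite matching. A second algorithm, for instances in which the hospitals' lists are complete, takes time $\prod_h(q_h+1)\cdot N^{O(1)}$, where $q_h$ is the quota of $h$ (Theorem~\ref{thm:few}).

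The remaining results are negative, and all hold with complete hospital lists. First, 1-FTM is coNP-complete even if residents list at most two hospitals and exactly one resident has no tentative match (Theorem~\ref{thm:sharp}). Lowering either number puts the problem in P. Next, under the Exponential Time Hypothesis (ETH), the factor $(k!)^2$ cannot be replaced by $2^{o(k\log k)}$. Under its strong form (SETH), it cannot be replaced by $(k!)^{1-\varepsilon}$ (Theorem~\ref{thm:k}). Finally, under SETH, the exponent $\ell+O(1)$ of $N$ is optimal up to the additive constant, already for $k=1$ (Theorem~\ref{thm:l}).

\subsubsection*{Applications}
In the student-supervisor market described in~\cite{tamaki}, students list up to three supervisors in the first round. The resulting instances are in general not resident-minimal, and only a sufficient condition for finalizability was applied to them. Theorem~\ref{thm:char} gives an exact test. For 100 students and 10 supervisors, it is an integer program with 1000 binary variables. We have not evaluated it experimentally.

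\subsubsection*{Related work}
Rastegari {\it et al.}~\cite{rastegari} allow arbitrary partial orders as preferences. They prove that it is coNP-complete to decide whether a pair is in the optimal stable matching for all refinements. Haeringer and Iehl\'e~\cite{hi} identify pairs that cannot be stably matched when essentially only the rankings of one side are known. We know of no exact algorithm for FTM later than that of~\cite{tamaki}.

Witnesses adapt to truncated lists the matchings in which only unmatched agents of one side may block. These are known as simple or quasi-stable matchings~\cite{sotomayor,bonifacio}. Cutting one agent's list and then applying the rural hospitals theorem is a familiar device from proofs of strategy-proofness; see~\cite{hm}.

The work closest to our main algorithm is that of Glitzner, Kwanashie and Manlove~\cite{gkm}, who look for matchings in which no member of a given set of ``deviators'' blocks. They show that deciding whether a perfect such matching exists is NP-complete, even in bipartite instances with all deviators on one side. Their fixed-parameter algorithms take both the number of deviators and the list length as parameters. For this one-sided perfect matching problem, our Lemma~\ref{lem:seating} needs only the first parameter. Other borrowed ideas are credited where they are used.

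Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:char} proves the characterization, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:future} lists open questions.

\section{Preliminaries}
\label{sec:prelim}
An instance $I$ consists of a set $R$ of residents, a set $H$ of hospitals, a quota $1\le q_h\le n$ for each $h\in H$, and preference lists $\lambda_r$ for $r\in R$ and $\pi_h$ for $h\in H$. Any list may be incomplete, or even empty. The instance is {\em hospital-complete} if every $\pi_h$ contains all residents. An {\em extension} of $I$ is obtained by appending entries to lists. A hospital of quota 1 is a {\em unit} hospital.

The {\em rank} $\rk_h(r)\in\{1,\dots,n\}$ is the position of $r$ in $\pi_h$, or $|\pi_h|+1$ if $r$ is absent from $\pi_h$. We write $\pre(r,h)$ for the set of hospitals that precede $h$ in $\lambda_r$. If $h\notin\lambda_r$, this is the set of all hospitals in $\lambda_r$. When $I$ is discussed together with its extensions, $\lambda$, $\pi$, $\rk$ and $\pre$ refer to $I$.

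A {\em matching} $M$ is a set of matches that involves each resident at most once and each hospital $h$ at most $q_h$ times. We write $M(r)$ for the hospital of $r$ and $M(h)$ for the set of residents of $h$. Hospital $h$ is {\em full} if $|M(h)|=q_h$.

A {\em run} of the DA algorithm on an instance is a sequence of distinct steps of the following two kinds.
\begin{enumerate}
\item A resident whose earlier proposals have all been rejected proposes to the next hospital on its list.
\item A hospital $h$ rejects the proposal of $r$. This is allowed once $h$ has received proposals from $q_h$ residents whose rank in that instance is strictly smaller than that of $r$.
\end{enumerate}
Runs are the feasible event sequences of~\cite{tamaki}. All maximal runs on $I$ consist of the same steps~\cite[Proposition~2]{tamaki}. We denote by $\prop(I)$ and $\rej(I)$ the sets of matches they propose and reject, so that $\tent(I)=\prop(I)\setminus\rej(I)$. We say that $I$ {\em rejects} the members of $\rej(I)$. A run on $I$ is also a run on every extension of $I$. Hence a match in $\tent(I)$ is not finalizable if and only if some extension of $I$ rejects it.

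In a hospital-complete instance, a matching is {\em stable} if every matched resident lists its hospital and the following holds. Whenever $r$ lists $h$ and is either unmatched or matched to a later entry, $h$ is full of residents that it prefers to $r$. We use two classical facts. They remain true when some quotas are zero, since such hospitals can be deleted.

\begin{proposition}
\label{prop:classic}
Let $J$ be hospital-complete.
\begin{description}
\item[(a)] The set $\tent(J)$ is a stable matching, and $J$ rejects no match that belongs to a stable matching~{\rm\cite{gs}}.
\item[(b)] All stable matchings of $J$ match the same residents, and each hospital has the same number of residents in all of them (the rural hospitals theorem~{\rm\cite{galesoto,roth}}).
\end{description}
\end{proposition}

For a CNF formula, $v$ and $c$ denote the numbers of variables and clauses. By the sparsification lemma~\cite{ipz}, ETH implies that for some $\eta>0$, 3-SAT cannot be solved in time $O(2^{\eta(v+c)})$. SETH~\cite{ip} implies that for no $\varepsilon>0$ can SAT be solved in time $2^{(1-\varepsilon)v}(v+c)^{O(1)}$. Logarithms are to base 2, and $[p]=\{1,\dots,p\}$.

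\section{A characterization for general instances}
\label{sec:char}
In this section and the next, we fix an instance $I$ and a match $(r_0,h_0)\in\tent(I)$. We say that $h$ is {\em closed to $r$} in a matching $M$ if $h$ is full and $\rk_h(s)\le\rk_h(r)$ for all $s\in M(h)$. A {\em witness} is a matching $M$ with the following properties.
\begin{description}
\item[W1:] Resident $r_0$ is unmatched, and $h_0$ is closed to $r_0$.
\item[W2:] For each $(r,h)\in M$, every hospital in $\pre(r,h)$ is closed to $r$.
\end{description}
A witness may match agents who do not list each other. It imposes no condition on unmatched residents other than $r_0$.

Let $I^\circ$ be obtained from $I$ by deleting all entries after $h_0$ from the list of $r_0$. These entries are unused, so $\prop(I^\circ)=\prop(I)$.

\begin{lemma}
\label{lem:canonical}
Suppose that $(r_0,h_0)$ is not finalizable in $I$. Then $I^\circ$ has a hospital-complete extension $J$ such that $M=\tent(J)$ is a witness.
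\end{lemma}
\begin{proof}
Take a completion of $I$ and a run on it that ends with the rejection of $(r_0,h_0)$. Let $J$ be this completion with the list of $r_0$ cut after $h_0$. The run is also a run on $J$. Thus $J$ rejects $(r_0,h_0)$, and $r_0$ is unmatched in $M$. If $(r,h)\in M$, then every hospital in $\pre(r,h)$ precedes $h$ in the list of $r$ in $J$. If a hospital $g$ prefers $s$ to $r$ in $J$, then $\rk_g(s)\le\rk_g(r)$. So W1 and W2 follow from the stability of $M$ in $J$.
\qed
\end{proof}

\begin{theorem}
\label{thm:char}
For every instance $I$ and every $(r_0,h_0)\in\tent(I)$, the following are equivalent.
\begin{description}
\item[(1)] The match $(r_0,h_0)$ is not finalizable in $I$.
\item[(2)] There is a witness.
\item[(3)] Some extension of $I^\circ$ appends at most one hospital to the list of each resident, rejects $(r_0,h_0)$, and rejects none of the appended matches.
\end{description}
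\end{theorem}
\begin{proof}
(1) $\Rightarrow$ (2) follows from Lemma~\ref{lem:canonical}.

(2) $\Rightarrow$ (1): Let $M$ be a witness. Form a completion $J$ of $I$ by appending to the list of each agent first its unlisted partners in $M$ and then all remaining agents. In $J$, a resident $r$ matched in $M$ prefers to $M(r)$ exactly the hospitals in $\pre(r,M(r))$. Moreover, if $g$ is closed to $r$ in $M$ and $r\notin M(g)$, then $g$ prefers every member of $M(g)$ to $r$ in $J$.

Let $S=\tent(J)$, and suppose that $(r_0,h_0)\in S$. Let $A$ be the set of residents who are matched in both $M$ and $S$ and strictly prefer their hospital in $S$. Then $r_0\notin A$; put $A^+=A\cup\{r_0\}$. We claim that, for every hospital $g$,
\[
|S(g)\cap A^+|\le|M(g)\cap A| .
\]
We may assume that there is some $r\in S(g)\cap A^+$. By W1 or W2, $g$ is closed to $r$ in $M$. So $g$ is full in $M$ and prefers every member of $M(g)$ to $r$. As $S$ is stable, each member of $M(g)\setminus S(g)$ is matched in $S$ to a hospital it prefers to $g$, and hence lies in $A$. Therefore
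\[
|S(g)\cap A^+|\le|S(g)\setminus M(g)|\le|M(g)\setminus S(g)|\le|M(g)\cap A|,
\]
as claimed. Summing over $g$ gives $|A|+1\le|A|$, a contradiction. Thus $(r_0,h_0)\notin\tent(J)$.

(1) $\Rightarrow$ (3): Take $J$ and $M$ from Lemma~\ref{lem:canonical}. Extend $I^\circ$ to $I'$ by giving the hospitals their lists in $J$ and appending $M(r)$ to the list of each matched resident $r$ with $M(r)\notin\lambda_r$. Each resident's list in $I'$ is a subsequence of its list in $J$, so $M$ is stable in $I'$. By Proposition~\ref{prop:classic}(a), $I'$ rejects no appended match. By Proposition~\ref{prop:classic}(b), $r_0$ is unmatched in $\tent(I')$, so $I'$ rejects $(r_0,h_0)$.

(3) $\Rightarrow$ (1): A run that ends with the rejection of $(r_0,h_0)$ remains a run when the list of $r_0$ is replaced by $\lambda_{r_0}$. This replacement gives an extension of $I$.
\qed
\end{proof}

If $I$ is resident-minimal, then $I^\circ=I$ and every new proposal is an appended match. The extension in (3) then rejects no new proposal, that is, it is {\em simple} in the sense of~\cite{tamaki}. So Theorem~\ref{thm:char} contains the characterization by simple extensions in~\cite[Theorem~2]{tamaki}.

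Witnesses are exactly the solutions of the following system in $nm$ binary variables $x_{r,h}$:
\begin{gather*}
\sum_h x_{r,h}\le1\quad(r\in R),\qquad \sum_r x_{r,h}\le q_h\quad(h\in H),\\
\sum_h x_{r_0,h}=0,\qquad \sum_{s:\,\rk_{h_0}(s)\le\rk_{h_0}(r_0)}x_{s,h_0}\ge q_{h_0},\\
\sum_{s:\,\rk_g(s)\le\rk_g(r)}x_{s,g}\ \ge\ q_g\sum_{h:\,g\in\pre(r,h)}x_{r,h}\qquad(r\in R,\ g\in\lambda_r).
\end{gather*}
By comparison, the program sketched in~\cite{tamaki} applies to resident-minimal instances and has a variable for each subset of the unlisted residents held by a hospital.

\section{Exact algorithms}
\label{sec:alg}

\subsection{Seatings}
The core of our main algorithm is an auxiliary problem. We are given a bipartite graph between a set $\Sigma$ of {\em seats} and a set of {\em applicants}. Each seat $\sigma$ ranks its neighbors, with ties allowed. We write $a\succeq_\sigma b$ if $a$ is at least as good as $b$, and $a\succ_\sigma b$ if it is strictly better. Some applicants are {\em selective} and have a strict list of all their neighbors. The others are {\em indifferent}.

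In a matching, a matched selective applicant {\em passes} the seats that precede its own in its list. A {\em seating} is a matching that covers all seats and in which, whenever $a$ passes $\sigma$, the occupant $b$ of $\sigma$ satisfies $b\succeq_\sigma a$. The problem is to decide whether a seating exists.

For $X\subseteq\Sigma$, let $\nu(X)$ be the largest number of seats of $X$ that can be matched to indifferent applicants, and let $\delta(X)=|X|-\nu(X)$. The function $\nu$ is the rank function of a transversal matroid~\cite{ef}. In particular, $\nu$ is submodular, and $\delta$ is nonnegative and nondecreasing. Let $a$ be a selective applicant with list $\sigma_1,\sigma_2,\dots$. We call $\sigma_j$ {\em critical for $a$} if
\[
\delta(\Sigma\setminus\{\sigma_1,\dots,\sigma_j\})<\delta(\Sigma\setminus\{\sigma_1,\dots,\sigma_{j-1}\}).
\]
However long the list is, at most $\delta(\Sigma)$ seats are critical for $a$, and they can be found in polynomial time.

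The next proof combines alternating paths with cycles similar to the stable improvement cycles of Erdil and Ergin~\cite{ee}.

\begin{lemma}
\label{lem:critical}
If a seating exists and $\delta(\Sigma)>0$, then in some seating some selective applicant occupies a seat that is critical for it.
\end{lemma}
\begin{proof}
The {\em cost} of a seating is the sum, over the matched selective applicants, of the positions of their seats in their lists. Fix a seating $M$ of minimum cost. Call a seat {\em marked} if its occupant is selective. Since $\delta(\Sigma)>0$, there is a marked seat.

We define the {\em candidates} for a seat $\tau$. If nobody passes $\tau$, they are the indifferent neighbors of $\tau$. Otherwise there is a single candidate, chosen as a $\succeq_\tau$-best applicant among those who pass $\tau$.

Let $M'$ be a matching in which every seat has either its occupant in $M$ or one of its candidates. Each selective applicant matched in $M'$ is matched in $M$, to the same seat or a later one. So whoever passes $\tau$ in $M'$ also passes it in $M$. By the choice of candidates, $M'$ is a seating. Its cost is smaller than that of $M$ if some selective applicant has moved or become unmatched. Hence no such $M'$ changes the occupant of a marked seat.

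Form a digraph on $\Sigma$ with an arc from $\tau$ to $\tau'\ne\tau$ whenever the occupant of $\tau'$ is a candidate for $\tau$. It has two properties.
\begin{description}
\item[(a)] No directed cycle contains a marked seat. Otherwise we could give each seat on the cycle the occupant of the next one.
\item[(b)] No seat reachable from a marked seat has an unmatched candidate. Otherwise we could take a simple path to that seat, give the last seat the unmatched candidate, and give every other seat on the path the occupant of the next one.
\end{description}
By (a), there is a marked seat $\sigma$ from which no other marked seat is reachable. Let $a$ be its occupant, and let $U$ be the set of seats reachable from $\sigma$, including $\sigma$.

No seat of $U$ is passed. Indeed, a passed seat in $U$ would have an arc to a marked seat. That seat would have to be $\sigma$, contrary to (a). Thus every indifferent neighbor of a seat in $U$ is a candidate for that seat. By (b) it is matched, and its seat lies in $U\setminus\{\sigma\}$. Conversely, all occupants of $U\setminus\{\sigma\}$ are indifferent. Therefore
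\[
\nu(U)=|U|-1=\nu(U\setminus\{\sigma\}).
\]
Let $X$ be the set of seats that $a$ does not pass. Then $U\subseteq X$, and submodularity gives $\nu(X)=\nu(X\setminus\{\sigma\})$. So $\delta(X\setminus\{\sigma\})<\delta(X)$, which says that $\sigma$ is critical for $a$.
\qed
\end{proof}

\begin{lemma}
\label{lem:seating}
With $j$ selective applicants, the existence of a seating can be decided in time $(j!)^2$ times a polynomial in the size of the graph.
\end{lemma}
\begin{proof}
If $\delta(\Sigma)=0$, the indifferent applicants alone provide a seating. If $\delta(\Sigma)>j$, no matching covers all seats. Otherwise we branch over the at most $j^2$ pairs $(a,\sigma)$ with $\sigma$ critical for $a$. By Lemma~\ref{lem:critical}, it suffices to decide for each pair whether some seating contains it. To do so, we recurse on the following reduced instance, where (i) and (ii) refer to the original lists.
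\begin{description}
\item[(i)] For each seat $\tau$ before $\sigma$ in the list of $a$, delete the edges between $\tau$ and the applicants $b$ with $a\succ_\tau b$.
\item[(ii)] For each selective $b$ with $b\succ_\sigma a$, delete the edges between $b$ and the seats after $\sigma$ in its list.
\item[(iii)] Delete $a$ and $\sigma$.
\end{description}
A seating that contains $(a,\sigma)$ uses no edge deleted in (i) or (ii), so it restricts to a seating of the reduced instance.

Conversely, add $(a,\sigma)$ to a seating of the reduced instance, and suppose that $b$ passes $\tau$ in the result. If $b=a$, the occupant of $\tau$ is at least as good as $b$ by (i). If $\tau=\sigma$, the same holds by (ii). In the remaining case, it holds if the edge between $b$ and $\tau$ survives in the reduced instance. If this edge was deleted in (i), the occupant is at least as good as $a$, and $a\succ_\tau b$. It was not deleted in (ii), since then the later seat of $b$ would have been deleted from its list as well. So we have a seating of the original instance.

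Each branch removes one selective applicant. The search tree therefore has at most $\sum_{i=0}^j(j!/i!)^2\le3(j!)^2$ nodes, and each takes polynomial time.
\qed
\end{proof}

\subsection{Few open residents and few large hospitals}
We now reduce FTM to the seating problem. As is common in college admissions (see~\cite{al}), we describe whom a hospital admits by a cutoff.

\begin{theorem}
\label{thm:main}
FTM can be solved in time $(k!)^2(n+1)^\ell N^{O(1)}$ on instances with $k$ open residents and $\ell$ large hospitals. In particular, 1-FTM can be solved in time $(k!)^2N^{O(1)}$.
\end{theorem}
\begin{proof}
Let $K$ be the set of open residents other than $r_0$. We try every subset $E\subseteq K$ and every choice of cutoffs $t_h\in[n]\cup\{\infty\}$ for the large hospitals. The set $E$ stands for the open residents who are matched outside their lists. For a unit hospital $h$, we put
\[
t_h=\min\{\rk_h(r)\mid (r,h)\in\prop(I),\mbox{ or } r\in E \mbox{ and } h\in\lambda_r\},
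\]
with $\min\emptyset=\infty$. We discard the choice unless $t_{h_0}\le\rk_{h_0}(r_0)$.

For each remaining choice we build a seating instance. A hospital $h$ with $t_h<\infty$ has $q_h$ seats. A large hospital with $t_h=\infty$ has none. A unit hospital with $t_h=\infty$ has one seat, together with an indifferent dummy applicant adjacent only to that seat. The other applicants are the residents in $R\setminus\{r_0\}$, and those in $K\setminus E$ are selective. Resident $r$ is adjacent to the seats of $h$ if the following conditions hold.
\begin{description}
\item[A1:] $\rk_h(r)\le t_h$.
\item[A2:] $t_g\le\rk_g(r)$ for every large $g\in\pre(r,h)$.
\item[A3:] If $r$ is selective, then $h\in\lambda_r$.
\end{description}
The seat of a unit hospital $h$ orders residents by $\rk_h$ and puts its dummy, if any, strictly last. A seat of a large hospital ties all its neighbors. A selective resident $r$ lists its seats in the order of $\lambda_r$, with the seats of one hospital in any order. We answer ``not finalizable'' if one of these instances has a seating.

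Suppose that a seating exists, and let $M$ be the matching of residents to hospitals that it defines. By A1, a hospital $g$ is closed in $M$ to every $r$ with $t_g\le\rk_g(r)$. This gives W1. For W2, let $(r,h)\in M$ and $g\in\pre(r,h)$. We may assume that $\rk_g(r)<t_g$. By A2, $g$ is a unit hospital. By the definition of $t_g$, we have $(r,g)\notin\prop(I)$ and $r\notin E$, so $r$ is selective. Since $\pre(r,g)\subseteq\pre(r,h)$, the match $(r,g)$ satisfies A1--A3. Thus $r$ passes the seat of $g$, whose occupant is therefore a resident of rank at most $\rk_g(r)$. So $M$ is a witness, and the answer is correct by Theorem~\ref{thm:char}.

Conversely, suppose that $(r_0,h_0)$ is not finalizable, and take $J$ and $M$ from Lemma~\ref{lem:canonical}. Let $E$ consist of the members of $K$ whom $M$ matches outside their lists. For a large hospital $h$, let $t_h$ be the largest rank in $M(h)$ if $h$ is full, and $\infty$ otherwise. This choice is not discarded: use W1 if $h_0$ is large, and $(r_0,h_0)\in\prop(I)$ otherwise.

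For a unit hospital $h$, all residents in the definition of $t_h$ propose to $h$ in $J$, and $h$ keeps its best proposer. Consequently, for hospitals of both kinds, those with finite cutoffs are full in $M$, and all matches of $M$ satisfy A1. They satisfy A2 by W2, and A3 by the choice of $E$. For each hospital $h$ that has seats, place the members of $M(h)$ on them, or the dummy if $M(h)$ is empty. This covers all seats. The condition on passed seats is trivial at large hospitals and follows from W2 at unit hospitals. So we have a seating.

There are $(n+1)^\ell$ choices of cutoffs. For each, Lemma~\ref{lem:seating} bounds the total time over all $E$ by $N^{O(1)}$ times
\[
\sum_{j=0}^k\binom kj(j!)^2\le(k!)^2\sum_{j=0}^k\frac1{(k-j)!}\le3(k!)^2 .
\]
This proves the time bound.
\qed
\end{proof}

\subsection{Few hospitals}
The next bounds do not depend on $k$. For the second one, we run the DA algorithm after guessing how many residents each hospital receives from within their lists. A similar strategy of guessing first and then running the DA algorithm is used for socially stable matchings in~\cite{askalidis}.

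\begin{theorem}
\label{thm:few}
FTM can be solved in time $(n+1)^mN^{O(1)}$. On hospital-complete instances it can be solved in time $\prod_{h\in H}(q_h+1)\cdot N^{O(1)}$, which is $2^mN^{O(1)}$ in the stable marriage case.
\end{theorem}
\begin{proof}
Let $t\in([n]\cup\{\infty\})^H$ satisfy $t_{h_0}\le\rk_{h_0}(r_0)$. Say that a matching {\em realizes} $t$ if it leaves $r_0$ unmatched, fills every $h$ with $t_h<\infty$, and uses only matches $(r,h)$ such that
\begin{equation}
\label{eq:realize}
\rk_h(r)\le t_h\quad\mbox{and}\quad t_g\le\rk_g(r)\mbox{ for all }g\in\pre(r,h).
\end{equation}
Such a matching is a witness, and its existence can be tested by bipartite matching. Conversely, a witness $M$ realizes the vector in which $t_h$ is the largest rank in $M(h)$ if $h$ is full, and $\infty$ otherwise. Testing all vectors gives the first bound.

Now let $I$ be hospital-complete. For each integer vector $q'$ with $0\le q'_h\le q_h$, let $I_{q'}$ be $I^\circ$ with quotas $q'$. Let $t_h$ be the smallest rank of a resident rejected by $h$ in $I_{q'}$, or $\infty$ if there is none. We test only these vectors $t$. It remains to show that one of them is realized if $(r_0,h_0)$ is not finalizable.

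Take $J$ and $M$ from Lemma~\ref{lem:canonical}. Let $M'=\{(r,h)\in M\mid h\in\lambda_r\}$ and $q'_h=|M'(h)|$. Suppose that $r$ lists $h$ in $I^\circ$ and, in $M'$, is unmatched or matched to a later entry. Then $(r,h)\in\rej(J)$, so $h$ prefers all of $M'(h)$ to $r$. Thus $M'$ is stable in $I_{q'}$.

Let $S=\tent(I_{q'})$. By Proposition~\ref{prop:classic}, $S$ and $M'$ match the same residents, give each hospital the same number of residents, and no resident is worse off in $S$. It follows that $(r_0,h_0)\in\rej(I_{q'})\subseteq\rej(J)$, and in particular $t_{h_0}\le\rk_{h_0}(r_0)$. It also follows that $M^*=S\cup(M\setminus M')$ is a matching that leaves $r_0$ unmatched and has $|M^*(h)|=|M(h)|$ for all $h$.

We check that $M^*$ realizes $t$. If $t_h<\infty$, then $h$ rejects somebody in $J$, so it is full. The matches of $S$ satisfy~(\ref{eq:realize}) because $S$ is the outcome of the run that defines $t$. Finally, let $(r,h)\in M\setminus M'$. Hospital $h$ prefers $r$ to everyone it rejects in $J$, so $\rk_h(r)\le t_h$. Resident $r$ is unmatched in $S$, so every $g\in\lambda_r$ rejects $r$ in $I_{q'}$, and $t_g\le\rk_g(r)$.
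\qed
\end{proof}

\section{Hardness results}
\label{sec:hard}
All instances in this section are hospital-complete. When we specify only part of a hospital's list, the rest is arbitrary. A set named in a list is ordered arbitrarily.

\subsection{Short lists and a single unmatched resident}
The reductions in~\cite{tamaki} use two unmatched residents per variable, and the one for 1-FTM uses a resident whose list grows with the formula. We reuse the circuit of~\cite[Section~4.3]{tamaki}. Witnesses allow us to recycle displaced residents without having to schedule their moves.

\begin{theorem}
\label{thm:sharp}
FTM is coNP-complete on hospital-complete instances in which exactly one resident has no tentative match, under either of the following further restrictions.
\begin{description}
\item[(a)] All quotas are 1, and each resident lists at most two hospitals.
\item[(b)] All quotas are at most 2, and each resident lists at most one hospital.
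\end{description}
Under ETH, neither case can be solved in time $2^{o(N)}$.
\end{theorem}
\begin{proof}
Witnesses show membership in coNP. We reduce from SAT in which each variable has two positive occurrences and one negative occurrence. There is a linear-size reduction from 3-SAT to this problem~\cite[proof of Proposition~3]{tamaki}. Let the clauses be $C_1,\dots,C_c$.

We first describe a circuit whose nodes are residents. Its {\em sources} are $b_0$ and, for each variable $x$, the nodes $u_x^1,u_x^2,w_x^1,w_x^2$. The negative occurrence of $x$ is an AND gate with inputs $u_x^1,u_x^2$. The $i$th positive occurrence is an AND gate with inputs $u_x^i,w_x^i$. For $j\in[c]$, there are an OR gate $a_j$, whose inputs are the occurrences in $C_j$, and an AND gate $b_j$ with inputs $b_{j-1},a_j$. Finally, $r_0$ is an OR gate with the single input $b_c$. The hospitals and lists are as follows.
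\begin{enumerate}
\item A source $y$ lists only a unit hospital $h_y$, which ranks $y$ last.
\item An OR gate $y$ lists only a unit hospital $h_y$, whose list begins with the inputs of $y$ and then $y$. We put $h_0=h_{r_0}$.
\item An AND gate $y$ has a new {\em companion} resident $y'$. In case (a), $y$ lists two unit hospitals $h_y^1,h_y^2$ in this order, and $y'$ lists only $h_y^2$. The list of $h_y^i$ begins with the $i$th input of $y$ and then $y$. In case (b), $y$ and $y'$ list only a hospital $h_y$ of quota 2, whose list begins with the two inputs and then $y$.
\item One further resident $r^*$ has an empty list.
\end{enumerate}
Every resident except $r^*$ is tentatively matched to its first choice, and $N$ is linear in the size of the formula. We show that a witness exists if and only if the formula is satisfiable.

Given a witness, call a resident {\em moved} if it is matched outside its list. If a gate $y$ is moved or is $r_0$, its hospitals are closed to it and do not contain it. They are therefore filled by inputs of $y$: both inputs for an AND gate, and one for an OR gate. These inputs are moved in turn. Starting from $r_0$, we find that all $b_j$ and $a_j$ are moved, so every clause has a moved occurrence. A positive and a negative occurrence of the same variable share an input, so they are not both moved. Making the moved occurrences true satisfies the formula.

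Conversely, take a satisfying assignment and choose one true occurrence in each clause. Select these $c$ gates, the gates $a_j$ and $b_j$ for $j\in[c]$, and $r_0$. Fill the hospitals of each selected gate with its inputs, using the chosen occurrence for $a_j$. No resident is used twice, and exactly $2c+1$ sources are used. Fill the hospitals that these sources vacate with $r^*$ and the $2c$ companions of the selected AND gates. Leave $r_0$ unmatched and all other residents at their first choices.

The hospitals of a selected gate are closed to that gate and to its companion, if any. The hospital of a used source is closed to that source, which it ranks last. So W1 and W2 hold.
\qed
\end{proof}

If every resident lists at most one hospital, the instance is resident-minimal, and with unit quotas it is solvable in polynomial time. If every resident of a hospital-complete instance has a tentative match, no extension permits a further step, so all these matches are finalizable. Thus none of the numerical bounds in Theorem~\ref{thm:sharp} can be lowered unless P${}={}$NP.

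\subsection{The dependence on the number of open residents}
See~\cite{lms} for other problems with lower bounds of the following form.

\begin{theorem}
\label{thm:k}
Consider 1-FTM on hospital-complete instances. Under ETH, it cannot be solved in time $2^{o(k\log k)}N^{O(1)}$. Under SETH, it cannot be solved in time $(k!)^{1-\varepsilon}N^{O(1)}$ for any $\varepsilon>0$.
\end{theorem}
\begin{proof}
Given a CNF formula, let $p\ge2$ be the least integer with $p\lfloor\log p\rfloor\ge v$. Then $p\log p=(1+o(1))v$ and $p=o(v)$. Split the variables into $p$ groups of size at most $\lfloor\log p\rfloor$. For each group, fix a map from $[p]$ onto its assignments. Let $e_{ij}(x)$ be 1 if assignment $x$ of group $i$ satisfies clause $j$, and 0 otherwise. The formula is satisfiable if and only if there are $x_1,\dots,x_p\in[p]$ with
\begin{equation}
\label{eq:sat}
\sum_{i=1}^p e_{ij}(x_i)\ge1\qquad\mbox{for all } j\in[c].
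\end{equation}
The {\em histogram} of such a sequence is $(n_1,\dots,n_p)$, where $n_x=|\{i\mid x_i=x\}|$. There are at most $4^p$ histograms. For each, we put $T=\sum_x xn_x$ and build an instance with unit quotas.

The residents are $r_0$, $z$, $a_1,\dots,a_p$, a pool $Y_x$ of $p-n_x$ residents for each $x\in[p]$, and a pool $Z_j$ of $T-1$ residents for each $j\in[c]$. The members of pools have empty lists.
\begin{enumerate}
\item The list of $h_0$ begins with $z,r_0$. Resident $r_0$ lists only $h_0$.
\item For $i,x\in[p]$, there is a hospital $g_{ix}$ whose list begins with $Y_x,a_i,z$. Resident $z$ lists all these hospitals and then $h_0$.
\item For $i\in[p]$ and $j\in[c]$, there are $p$ hospitals called {\em $(i,j)$-tolls}, whose lists begin with $Z_j,a_i$.
\item Resident $a_i$ lists $g_{i1},\dots,g_{ip}$ in this order, with tolls inserted so that exactly $x-e_{ij}(x)$ of the $(i,j)$-tolls precede $g_{ix}$, for all $j$ and $x$. This is possible because $x-e_{ij}(x)$ lies between 0 and $p$ and is nondecreasing in $x$.
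\end{enumerate}
In a run on this instance no $a_i$ is rejected. So $z$ is rejected at most $p<p^2$ times and does not reach $h_0$. Hence $(r_0,h_0)$ is tentative. Also $k\le p+1$ and $N=O(p^2c)$. We claim that a witness exists if and only if~(\ref{eq:sat}) has a solution with the given histogram.

A witness matches $z$ to $h_0$, so each $g_{ix}$ holds $a_i$ or a member of $Y_x$. For each $x$, there are therefore at least $n_x$ indices $i$ such that $g_{ix}$ holds $a_i$. Since $\sum_x n_x=p$, every $a_i$ is matched to some $g_{ix_i}$, and $(x_1,\dots,x_p)$ has the given histogram. Each $(i,j)$-toll that precedes $g_{ix_i}$ in the list of $a_i$ holds a member of $Z_j$. Thus
\[
T-\sum_i e_{ij}(x_i)=\sum_i\bigl(x_i-e_{ij}(x_i)\bigr)\le|Z_j|=T-1,
\]
which is~(\ref{eq:sat}).

Conversely, given such a solution, match $z$ to $h_0$ and each $a_i$ to $g_{ix_i}$. Fill the other hospitals $g_{ix}$ from $Y_x$, and fill the $(i,j)$-tolls preceding $g_{ix_i}$ from $Z_j$. The same counts show that the pools suffice, and the result is a witness.

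So SAT is decided by at most $4^p=2^{o(v)}$ instances of 1-FTM, each with $k\log k\le(1+o(1))v$. Up to polynomial factors, the two running times in the statement would solve SAT in time $2^{o(v)}$ and $2^{(1-\varepsilon+o(1))v}$, respectively, where we may assume $\varepsilon<1$.
\qed
\end{proof}

\subsection{The dependence on the number of large hospitals}
We use an intermediate problem.

\smallskip
\noindent\textbf{VECTOR-SELECTION}
\newline\textbf{Instance} Positive integers $p,d,L,W$, tables $e_i:[L]\to\{0,\dots,W\}^d$ for $i\in[p]$, and a vector $b\in\{0,\dots,pW\}^d$.
\newline\textbf{Question} Are there $x_1,\dots,x_p\in[L]$ with $\sum_i e_i(x_i)\ge b$ in every coordinate?

\begin{lemma}
\label{lem:vector}
VECTOR-SELECTION reduces to the complement of FTM on hospital-complete instances with $k=1$ and $N=O(pdLW)$, in time $N^{2+o(1)}$. We may require either $\ell=p+1$ or $m=p+d+3$.
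\end{lemma}
\begin{proof}
Put $T=pL$, $B=2dW+1$, $L_0=T$, and $L_i=L$ for $i\in[p]$. Let $e_0$ be identically zero, let $e_i(0)=0$, and write $e_{ij}$ for the $j$th coordinate of $e_i$. The instance is as follows.
\begin{enumerate}
\item There is a set $F$ of $BT$ residents with empty lists.
\item For $0\le i\le p$, hospital $g_i$ has quota $BL_i$ and has $BL_i$ {\em own} residents, who list only $g_i$. They form blocks $1,\dots,L_i$ of size $B$. Block $x$ has one resident of color 0 and, for each $j\in[d]$, exactly $W+e_{ij}(x)-e_{ij}(x-1)$ residents of color $j$. This number lies between 0 and $2W$. The rest of the block is uncolored.
\item The list of $g_i$ begins with $F$ and continues with its blocks $L_i,\dots,1$, in this order. Each block starts with its resident of color 0.
\item For each color $j$ there are {\em test hospitals}, of total quota $T$ if $j=0$ and $WT+b_j$ otherwise. We use either only unit hospitals or a single hospital per color. The list of a test hospital begins with the residents of its color and then a new resident $z$.
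\item Resident $z$ lists all test hospitals and then a unit hospital $h_0$, whose list begins with $z,r_0$. Resident $r_0$ lists only $h_0$.
\end{enumerate}
This instance rejects nothing, so $(r_0,h_0)$ is tentative and $z$ is the only open resident. The two options in item 4 give $\ell=p+1$ and $m=p+d+3$, respectively. The size and time bounds are immediate. Note that blocks $1,\dots,x$ of $g_i$ contain $Wx+e_{ij}(x)$ residents of color $j\in[d]$.

Given a solution $x_1,\dots,x_p$, let $x_0=T-\sum_{i=1}^px_i$. At each $g_i$, replace blocks $1,\dots,x_i$ by members of $F$. This displaces $T$ residents of color 0 and at least $WT+b_j$ residents of each color $j\in[d]$. Use them to fill the test hospitals of their colors, and match $z$ to $h_0$. Leave $r_0$ and the other displaced residents unmatched. The result is a witness.

Conversely, a witness matches $z$ to $h_0$, and so fills every test hospital with residents of its color. Let $y_i\ge0$ be least such that all own residents of $g_i$ placed in test hospitals are among the last $y_i$ own residents in the list of $g_i$. If $y_i>0$, then $g_i$ is closed to its $y_i$th last own resident, who is matched elsewhere. So $g_i$ holds at least $y_i$ members of $F$, and $\sum_iy_i\le BT$.

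The last $y_i$ own residents include exactly $\lfloor y_i/B\rfloor$ of color 0, so $\sum_i\lfloor y_i/B\rfloor\ge T$. The two inequalities force $y_i=Bx_i$ for integers $x_i$ with $\sum_{i=0}^px_i=T$. Counting the residents of color $j\in[d]$ now gives
\[
WT+\sum_{i=1}^pe_{ij}(x_i)\ge WT+b_j .
\]
Since the tables are nonnegative, any $x_i=0$ with $i\in[p]$ can be replaced by 1. This gives a solution.
\qed
\end{proof}

\begin{theorem}
\label{thm:l}
Consider FTM on hospital-complete instances with one open resident.
\begin{description}
\item[(a)] Under SETH, for every fixed $\ell\ge4$ and $\varepsilon>0$, the instances with $\ell$ large hospitals cannot be solved in time $O(N^{\ell-1-\varepsilon})$.
\item[(b)] Under ETH, the problem cannot be solved in time $f(m)\,n^{o(m)}$ for any function $f$.
\end{description}
\end{theorem}
\begin{proof}
(a) We may assume $\varepsilon<1$. Split the variables of a CNF formula into $p=\ell-1\ge3$ groups of size at most $\lceil v/p\rceil$, and index the assignments of each group by $[L]$, where $L=2^{\lceil v/p\rceil}$ and repetitions are allowed. Let $e_i(x)$ be the indicator vector of the clauses satisfied by assignment $x$ of group $i$. With $d=c$, $W=1$ and $b=(1,\dots,1)$, Lemma~\ref{lem:vector} gives $N=O(c\,2^{v/p})$. Time $O(N^{p-\varepsilon})$, which also covers the reduction, would solve SAT in time $2^{(1-\varepsilon/p)v}(v+c)^{O(1)}$.

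(b) We pack many equations into one, as P\u{a}tra\c{s}cu and Williams do for $k$-SUM~\cite{pw}. Given a 3-CNF formula, add two binary slack variables for each clause. Require that the number of true literals in the clause plus its two slack variables equal 3. These equations are solvable if and only if the formula is satisfiable, and each left-hand side is always between 0 and 5.

Fix $p$. Split the $v+2c$ variables evenly into $p$ groups, and likewise the $c$ equations. Combine each group of equations into one by reading them as digits in base 6. No carries occur. With $L=2^{\lceil(v+2c)/p\rceil}$ and $W=6^{\lceil c/p\rceil}$, we obtain an equivalent system $\sum_i\alpha_{ij}(x_i)=\beta_j$ for $j\in[p]$. Here $x_i\in[L]$ indexes the assignments of group $i$, and $0\le\alpha_{ij}(x),\beta_j\le W$. Replace each equation by
\[
\sum_i\alpha_{ij}(x_i)\ge\beta_j\quad\mbox{and}\quad\sum_i\bigl(W-\alpha_{ij}(x_i)\bigr)\ge pW-\beta_j .
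\]
This is VECTOR-SELECTION with $d=2p$. Lemma~\ref{lem:vector} gives $m=3p+3$ and $N=O(p^22^{5(v+c)/p})$. For any $\eta>0$, an algorithm with time $f(m)\,n^{o(m)}$ and a large enough constant $p$ would thus solve 3-SAT in time $O(2^{\eta(v+c)})$.
\qed
\end{proof}

\section{Future work}
\label{sec:future}
Theorems~\ref{thm:main} and~\ref{thm:k} determine the dependence on $k$ as $2^{\Theta(k\log k)}$ under ETH, but they leave a gap between $k!$ and $(k!)^2$ under SETH. We do not know which end is correct. We also do not know whether the bound $2^mN^{O(1)}$ of Theorem~\ref{thm:few} extends to stable marriage instances with truncated hospital lists. On the practical side, the integer program of Section~\ref{sec:char} could be used to measure how many finalizable matches the sufficient condition of~\cite{tamaki} misses in real markets.

\begin{thebibliography}{99}
\bibitem{askalidis} G. Askalidis, N. Immorlica, A. Kwanashie, D.F. Manlove, E. Pountourakis. Socially stable matchings in the hospitals/residents problem. In {\em Proc. WADS}, 2013. arXiv:1303.2041.
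\bibitem{al} E.M. Azevedo, J.D. Leshno. A supply and demand framework for two-sided matching markets. {\em J. Political Economy} 124, 2016.
\bibitem{bonifacio} A.G. Bonifacio, N. Gui\~naz\'u, N. Juarez, P. Neme, J. Oviedo. The lattice of worker-quasi-stable matchings. {\em Games and Economic Behavior} 135, 2022.
\bibitem{ef} J. Edmonds, D.R. Fulkerson. Transversals and matroid partition. {\em J. Res. Nat. Bur. Standards} 69B, 1965.
\bibitem{ee} A. Erdil, H. Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. {\em American Economic Review} 98, 2008.
\bibitem{gs} D. Gale, L.S. Shapley. College admissions and the stability of marriage. {\em American Mathematical Monthly} 69, 1962.
\bibitem{galesoto} D. Gale, M. Sotomayor. Some remarks on the stable matching problem. {\em Discrete Applied Mathematics} 11, 1985.
\bibitem{gkm} F. Glitzner, A. Kwanashie, D. Manlove. Stable matching with deviators and conformists. arXiv:2601.18573, 2026.
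\bibitem{hi} G. Haeringer, V. Iehl\'e. Two-sided matching with (almost) one-sided preferences. {\em American Economic Journal: Microeconomics} 11(3), 2019.
\bibitem{hm} J.W. Hatfield, P.R. Milgrom. Matching with contracts. {\em American Economic Review} 95, 2005.
\bibitem{ip} R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. {\em J. Comput. Syst. Sci.} 62, 2001.
\bibitem{ipz} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? {\em J. Comput. Syst. Sci.} 63, 2001.
\bibitem{lms} D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. {\em SIAM J. Comput.} 47, 2018.
\bibitem{pw} M. P\u{a}tra\c{s}cu, R. Williams. On the possibility of faster SAT algorithms. In {\em Proc. SODA}, 2010.
\bibitem{rastegari} B. Rastegari, A. Condon, N. Immorlica, R. Irving, K. Leyton-Brown. Reasoning about optimal stable matchings under partial information. In {\em Proc. EC}, 2014.
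\bibitem{roth} A.E. Roth. The evolution of the labor market for medical interns and residents: a case study in game theory. {\em J. Political Economy} 92, 1984.
\bibitem{sotomayor} M. Sotomayor. A non-constructive elementary proof of the existence of stable marriages. {\em Games and Economic Behavior} 13, 1996.
\bibitem{tamaki} H. Tamaki. Finalizing tentative matches from truncated preference lists. arXiv:1605.04381, 2016.
\end{thebibliography}

\end{document}
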